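# TIGHT ATTENTION LOWER BOUNDS FOR TRANSFORMERS OF ANY DEPTH AT ARBITRARY ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove unconditional lower bounds, for explicit targets, on the attention budget $B$ (depth × heads × head dimension) of encoder transformers on $n$ tokens. The weights are arbitrary reals. The model width and the feed-forward sublayers may be arbitrarily large, provided that their size stays fixed as the accuracy increases and that the activation is o-minimal (e.g. ReLU, tanh, GELU). (i) Approximating one attention head of order $r$ to arbitrary accuracy by heads of lower order requires $B=\Omega(n^{1-1/r})$. Thus a third-order head costs an ordinary transformer $n^{2/3}$, and an ordinary head costs $\sqrt n$ when attention is input-independent. (ii) Summing the pairwise kernel $\cos(\xi_i\xi_j)$ to arbitrary accuracy requires $B=\Omega(\sqrt n)$, whereas $\exp(\xi_i\xi_j)$ costs $O(1)$. (iii) Deciding, on unbounded integer inputs, whether the total area of the triangles spanned by the tokens exceeds a threshold requires $B=\Omega(n^{2/3}/\log^{1/3}(2L))$ at depth $L$, for continuous activations. Exact constructions with suitable tokenwise maps match these bounds, up to the logarithm in (iii). The lower bounds come from one structure theorem for the derivatives of a transformer.

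## 1 INTRODUCTION

### 1.1 Main results

Classical approximation theorems carry over to transformers because a transformer can gather its whole input and then run a neural network (Anonymous, 2026; Hong et al., 2026). The construction of Anonymous (2026) spends at least $n$ head evaluations on this, and its attention weights ignore the input. Its Remark 3.5 sets aside the question of what input-dependent attention gains. The same question arises one level higher: Sanford et al. (2023) conjectured that stacking pairwise attention layers cannot efficiently replace attention to triples.

We answer both questions for real-valued transformers at arbitrary accuracy. The resource we bound is the *budget* $B=LHt$, where $L$ is the depth, $H$ the number of heads per block, and $t$ the head dimension. Unless stated otherwise, an architecture of any finite size with an o-minimal activation is fixed, and we ask whether real weights can make its error arbitrarily small.

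**The jet theorem.** At almost every input, the derivatives of order less than $r$ of a transformer, and those of order $r$ of one output entry, are given by a fixed polynomial map of the attention weights and $O(nB^r)$ further numbers (Theorem 3.1). The model width and the feed-forward sublayers do not enter this count. O-minimality turns this constraint on derivatives into a constraint on function values (Proposition 3.3).

**The order hierarchy.** Say that input-independent attention has order one, ordinary attention has order two, and attention to pairs of keys has order three. Approximating a single scalar head of order $r$ by heads of lower order, on any open set, requires $B\ge cn^{1-1/r}$ (Theorem 4.1). Below this budget, the uniform error is infinite when the values may be unbounded (Corollary 4.2).

**Pairwise kernels.** Attention does not make all pairwise interactions cheap. Summing an analytic kernel requires $B\ge c\sqrt n$, unless the kernel is locally an exponential-algebraic function of finitely many features of its two arguments (Theorem 4.4). The bound applies to the Fourier and Helmholtz kernels (Theorem 4.5).

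**A decision problem on integer tokens.** Consider comparing the total area of all triangles spanned by points of $\mathbb Z^3$ with a given integer. An ordinary transformer with continuous activation that is correct on all inputs needs $B\ge cn^{2/3}(\log 2L)^{-1/3}$ (Theorem 5.1).

**Optimality.** Four blocks with input-independent attention and suitable tokenwise maps compute each target exactly. Their budget matches the lower bound up to a constant, or up to $(\log 2L)^{1/3}$ for the area problem (Section 6).

**Scope.** Some restriction on growth is necessary, since one head suffices for $L^1$ approximation when the feed-forward width grows with the accuracy (Kajitsuka & Sato, 2024). Our approximation lower bounds survive such growth if derivatives must be approximated as well. On bounded domains we obtain a positive error, but no explicit value for it. We do not settle the original finite-precision conjecture of Sanford et al. (2023) about the Match3 task.

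### 1.2 Relation to the state of the art

**One layer.** Higher-order attention appears in Clift et al. (2020) and Sanford et al. (2023). Lower bounds for a single attention layer are known at finite precision (Sanford et al., 2023; Chakrabarti et al., 2026) and at infinite precision with an output network of limited size (Kozachinskiy et al., 2025).

**Several layers.** At finite precision, Sanford et al. (2023) treat a variant whose input includes an adjacency matrix, and Altabaa et al. (2026) separate uniform from content-dependent attention in causal models. Chen et al. (2025) treat decoders. They also show that strong encoder bounds over a finite alphabet would imply new circuit lower bounds. The hardness of triple interactions in Saha et al. (2026) is conditional, and that in Yu et al. (2026) is derived within an abstract cost model.

The closest result is due to Dooley et al. (2026). They bound the VC dimension of deep real-valued softmax transformers and deduce that a fixed transformer cannot solve certain bit-indexing tasks. Their constants depend on the size of the whole network. To our knowledge, no earlier work gives a polynomial lower bound for an explicit target that holds for real-valued encoders of every depth and is independent of the feed-forward size.

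**Methods.** Counting Taylor coefficients of superpositions goes back to Hilbert and Ostrowski (1920), and Abelson (1980) used derivatives to bound real-valued communication. Our treatment of a scalar output uses the adjoint idea of Baur & Strassen (1983). The square-root argument in Theorem 5.1 follows Shoup & Smolensky (1997). Theorem 4.5 uses the differential algebra of Ax (1971) and Rosenlicht (1976), in the manner of Bianconi (1997). The upper bound combines the block partition of Dolev et al. (2012) with the inversion of softmax mixing from Anonymous (2026).

**Outline.** Section 2 fixes the model and Section 3 states the jet theorem. Sections 4 and 5 give the lower bounds, and Section 6 the matching construction. Appendix A lists notation and cited tools. Appendix B contains the proofs.

## 2 TRANSFORMER ARCHITECTURE

We use the positional encoder of Anonymous (2026), with more general heads and tokenwise maps.

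**Definition 2.1** (Transformer). Fix positive integers $n,d,w,L,H,t$. The input is $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$.

(i) *Embedding.* Token $i$ starts in the state $z_i=E_{\rm in}x_i+\mathrm{pos}_i\in\mathbb R^w$.

(ii) *Heads.* A head of *order* $p\ge2$ applies linear maps to each state $z_j$. They produce a query $q_j$, keys $k_j^1,\dots,k_j^{p-1}$ and values $v_j^1,\dots,v_j^{p-1}$, all in $\mathbb R^t$. For $J=(j_1,\dots,j_{p-1})\in[n]^{p-1}$, put
$$s_{iJ}=\langle q_i,k^1_{j_1}\odot\cdots\odot k^{p-1}_{j_{p-1}}\rangle,\qquad \Pi_{iJ}=\frac{e^{s_{iJ}}}{\sum_{J'}e^{s_{iJ'}}},\qquad v_J=v^1_{j_1}\odot\cdots\odot v^{p-1}_{j_{p-1}}.$$
The head returns $\sum_J\Pi_{iJ}v_J$ to token $i$. A head of *order one* returns $\sum_j\Lambda_{ij}v_j$, where $v_j\in\mathbb R^t$ is linear in $z_j$ and $\Lambda\in\mathbb R^{n\times n}$ is any matrix independent of $X$.

(iii) *Blocks.* In block $\ell$, the outputs of $H$ heads form a message $m_i\in\mathbb R^{Ht}$. The state becomes $\Phi_\ell(z_i+W_{O,\ell}m_i)$, where $\Phi_\ell:\mathbb R^w\to\mathbb R^w$ is the *tokenwise map*.

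(iv) *Readout.* After $L$ blocks, a linear map applied to each state gives $T(X)\in\mathbb R^{d\times n}$.

Ordinary transformers have heads of order two and $\Phi_\ell(z)=z+B_2\sigma^\bullet(B_1z+b_1)+b_2$. A target with one number per token is compared with the first row of $T$. A scalar target is compared with the entry $T_{11}$.

We call a set or map *tame* if it is definable in the o-minimal structure fixed in Appendix A.

**Definition 2.2** (Skeletons and architectures). A *skeleton* consists of $L,H,t$ and the order of each head. Its *budget* is $B=LHt$. A *tame architecture* consists of a skeleton, a width $w$, and tame maps $(\lambda,z)\mapsto\Phi_\ell(\lambda;z)$ with finite-dimensional parameters $\lambda$. Its members are obtained by letting all parameters, matrices and positional vectors range over the reals.

Feed-forward sublayers of any fixed width and depth are tame if they use ReLU, Heaviside, tanh, GELU or SiLU activations, with or without gating and normalization.

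## 3 JETS OF TRANSFORMERS

The proofs for this section are in Appendix B.1.

### 3.1 The jet theorem

For $r\ge2$, let $\mathcal J_rT(X)$ list the partial derivatives of order at most $r-1$ of all entries of $T$, together with those of order $r$ of $T_{11}$.

**Theorem 3.1** (Jet theorem). *Fix $r\ge2$ and a skeleton with heads of order at most $p$. There are an integer $D\le CnB^r$, a polynomial map $\Gamma$ of degree at most $CL$, and a map $\theta\mapsto\Pi(\theta)$ definable in $\mathbb R_{\exp}$, with the following property.*

*Let $T$ have this skeleton, any model width, and tokenwise maps that are all smooth or all tame. For every $X$ outside a tame null set there is $\theta\in\mathbb R^D$ such that*
$$\mathcal J_rT(X)=\Gamma(\theta,\Lambda,\Pi(\theta)).$$
*Here $\Lambda$ lists the at most $Bn^2$ weights of the heads of order one. The vector $\Pi(\theta)$ lists the attention weights of the other heads at $X$; it has at most $Bn^p$ entries, and none if $p=1$. The constant $C$ depends only on $d,r,p$.*

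### 3.2 From values to jets

**Definition 3.2** (Reaching a target). Let $f$ be tame on a box $\Omega\subset\mathbb R^{d\times n}$. A skeleton *reaches* $f$ on $\Omega$ in one of the following senses if there are transformers $T_\nu$ with that skeleton such that:

- **(V)** all $T_\nu$ belong to one tame architecture, and $T_\nu\to f$ in measure;
- **(S$_k$)** each $T_\nu$ has smooth or tame tokenwise maps, and $\partial^\alpha T_\nu\to\partial^\alpha f$ in measure for all $|\alpha|\le k$. The model width and the feed-forward size may depend on $\nu$.

If (V) fails, every tame architecture with this skeleton stays at positive $L^1$ distance from $f$. If (S$_k$) fails, the $W^{k,1}$ distance is positive uniformly over all widths.

**Proposition 3.3** (Transfer). *Let $f$ be tame and smooth on $\Omega$.*

*(a) Condition* (V) *implies* (S$_k$) *for every $k$.*

*(b) Suppose* (S$_k$) *holds with $k\le r-1$, or with $k\le r$ and $f$ scalar. Let $j^kf$ list the derivatives of $f$ of order at most $k$, and let $\Gamma'$ be the corresponding part of $\Gamma$. For all $M\ge1$ and $X^1,\dots,X^M\in\Omega$, the vector $(j^kf(X^\mu))_{\mu\le M}$ lies in the closure of*
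$$\Sigma_M=\Big\{\big(\Gamma'(\theta^\mu,\Lambda,\Pi(\theta^\mu))\big)_{\mu\le M}:\ \theta^1,\dots,\theta^M\in\mathbb R^D,\ \Lambda\text{ arbitrary}\Big\}.$$

The same $\Lambda$ serves all $M$ inputs. This is how the proofs distinguish fixed from input-dependent attention.

## 4 LOWER BOUNDS FOR ATTENTION LAYERS

The proofs for this section are in Appendix B.2.

### 4.1 The order hierarchy

Let $d=1$ and $x_J=x_{j_1}\cdots x_{j_{r-1}}$. One head of order $r$, with $t=1$ and all weights equal to one, computes
$$A^{(r)}_i(X)=\frac{\sum_{J\in[n]^{r-1}}x_J\,e^{x_ix_J}}{\sum_{J\in[n]^{r-1}}e^{x_ix_J}}.\tag{1}$$

**Theorem 4.1** (Order hierarchy). *For every $r\ge2$ there is $c_r>0$ with the following property. If a skeleton with heads of order at most $r-1$ reaches $A^{(r)}$ on some box, in sense* (V) *or* (S$_{r-1}$)*, then*
$$LHt\ge c_r\,n^{1-1/r}.$$

Now give the tokens a separate value coordinate, so that they are pairs $(x_j,v_j)$. Let $\widetilde A^{(r)}$ be (1) with the factor $x_J$ in front of the exponential replaced by $v_J$.

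**Corollary 4.2** (Unbounded error). *If $T$ has tame tokenwise maps, heads of order at most $r-1$, and $LHt<c_rn^{1-1/r}$, then its error against $\widetilde A^{(r)}$ is unbounded on $\mathbb R^{2\times n}$.*

### 4.2 Pairwise kernels

Write the tokens as $(\xi_i,v_i)\in\mathbb R^{d-1}\times\mathbb R$. For a kernel $K$, put
$$(S_K)_i(X)=\sum_{j\ne i}K(\xi_i,\xi_j)\,v_j.$$

**Definition 4.3** (Separable kernels). The kernel $K$ is *separable* on a product $U\times U'$ of open balls if $K(\xi,\xi')=G(\varphi(\xi),\psi(\xi'))$ there. Here $\varphi,\psi$ are real-analytic maps into finite-dimensional spaces, and $G$ is exponential-algebraic (Appendix A).

**Theorem 4.4** (Kernel criterion). *Let $K$ be real-analytic off the diagonal, tame on bounded sets, and separable on no product of balls. Suppose a skeleton with heads of order at most $p$ reaches $S_K$ on some box, in sense* (V) *or* (S$_1$)*. Then $LHt\ge c\sqrt n$, where $c>0$ depends only on $d,p$.*

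**Theorem 4.5** (Fourier and Helmholtz kernels). *The kernels $\cos(\xi\xi')$ on $\mathbb R$ and $\cos(\|\xi-\xi'\|)/\|\xi-\xi'\|$ on $\mathbb R^3$ satisfy the hypotheses of Theorem 4.4.*

**Remark 4.6** (The exponential kernel). For $K=e^{\xi\xi'}$, the choice $L=H=t=2$ is enough. The first block stores $\mathbf 1_{j=1}$ and $\xi_j\mathbf 1_{j=1}$. In the second, a uniform head broadcasts $\xi_1$. Another head, with scores $\xi_i\xi_j$, returns $(\sum_je^{\xi_i\xi_j}v_j,\ e^{\xi_i\xi_1})$ divided by a common normalizer. A tame tokenwise map then recovers $(S_K)_i$.

## 5 LOWER BOUNDS ON INTEGER TOKENS

Let $d=3$, and consider the total triangle area
$$F(x_1,\dots,x_n)=\sum_{i<j<l}\tfrac12\,\|(x_j-x_i)\times(x_l-x_i)\|.$$
The proof of the next result is in Appendix B.3.

**Theorem 5.1** (Total triangle area). *There is an absolute constant $c>0$ such that a skeleton with heads of order at most two satisfies*
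$$LHt\ge c\,n^{2/3}(\log 2L)^{-1/3}$$
*in each of the following cases.*

*(a) It reaches $F$ on some box, in sense* (V) *or* (S$_3$)*.*

*(b) Some $T$ with this skeleton and tame tokenwise maps satisfies $T_{11}(X)-F(X)=o(\|X\|^2)$ as $\|X\|\to\infty$ in $\mathbb Z^{3\times n}$.*

*(c) Some $T$ with this skeleton and continuous tame tokenwise maps satisfies*
$$T_{11}(X)>0\iff F(x_2,\dots,x_n)>X_{11}\qquad\text{for all }X\in\mathbb Z^{3\times n}.$$

Parts (b) and (c) concern a single transformer. Its weights, model width and feed-forward size may depend on $n$ in any way.

## 6 OPTIMALITY

All our targets have the form
$$f_i(X)=\Psi\Big(x_i,\ o_i,\ \sum_jo_j\Big),\qquad o_i=\sum_{J\in[n]^{r-1}}K_{iJ}(x_i,x_{j_1},\dots,x_{j_{r-1}})\in\mathbb R^2.\tag{2}$$
The proofs for this section are in Appendix B.4.

**Theorem 6.1** (Exact realization). *Let $r\ge2$. Every map (2) is computed exactly by a transformer with $L=4$, $H=r+1$ and $t,w\le C_{d,r}\,n^{1-1/r}$. Its heads are ordinary softmax heads whose weights do not depend on the input. Its tokenwise maps are tame, or continuous, whenever $\Psi$ and the $K_{iJ}$ are.*

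*Suppose $\Psi$ and the $K_{iJ}$ are smooth near the arguments arising from a compact box, and let $\sigma$ be smooth and nonpolynomial. Then ordinary feed-forward sublayers with activation $\sigma$ and growing width approximate $f$ on that box in every $C^k$ norm, with the same attention.*

**Corollary 6.2** (Optimal budgets). *Theorems 4.1 and 4.4 and Corollary 4.2 are sharp up to constants. Theorem 5.1 is sharp up to a constant times $(\log2L)^{1/3}$.*

## AI USE STATEMENT

This manuscript, including its proofs, was produced by an AI system. It has not been independently refereed.

## A NOTATIONS

**Conventions.** We write $[n]=\{1,\dots,n\}$, $\odot$ for the entrywise product, and $\sigma^\bullet$ for the entrywise activation. A box is a product of bounded nonempty intervals, open unless called compact. For $S\subset[n]$, the operator $\partial_S$ differentiates once in the first coordinate of each token in $S$.

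**Tameness.** Definability always allows real parameters. The real exponential field $\mathbb R_{\exp}$ is o-minimal (Wilkie, 1996). Fix any o-minimal expansion of it that defines $\operatorname{erf}$ and $\arctan$, and hence the cosine on bounded intervals. The Pfaffian closure of any o-minimal expansion of the real field qualifies (Speissegger, 1999). *Tame* means definable in this structure.

We use the following facts about o-minimal expansions of the real field (van den Dries, 1998).

- **(O1)** Compositions and derivatives of definable families are definable families. We set derivatives to zero where they do not exist.
- **(O2)** The members of a definable family of subsets of $\mathbb R$ are unions of a uniformly bounded number of points and intervals.
- **(O3)** For each $r$, finitely many definable sets and maps admit a compatible finite decomposition into $C^r$ cells on which the maps are $C^r$.
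- **(O4)** Definable maps and closures do not increase dimension. A definable set with empty interior is null and nowhere dense.

**Exponential-algebraic functions.** An analytic function $G(s)$ is *exponential-algebraic* if there are real-analytic functions $z_1=G,z_2,\dots,z_a$ and real polynomials $P_1,\dots,P_a$ such that
$$P_l(s,e^s,z(s),e^{z(s)})=0\qquad(l\le a),\tag{3}$$
and the Jacobian of $z\mapsto P(s,e^s,z,e^z)$ is invertible at $z(s)$. Exponentials act entrywise.

- **(O5)** A function definable in $\mathbb R_{\exp}$ on an open set is locally exponential-algebraic outside a definable set with empty interior (Wilkie, 1996; Jones & Wilkie, 2008).

**Differentials.** Let $\mathcal C\subset\mathcal M$ be fields of characteristic zero, and let $\mathrm d:\mathcal M\to\Omega_{\mathcal M/\mathcal C}$ be the universal $\mathcal C$-derivation. Facts (D1) and (D2) are in Rosenlicht (1976), and (D3) is in Ax (1971).

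- **(D1)** A derivation $\partial$ of $\mathcal M$ with $\partial\mathcal C\subset\mathcal C$ induces an additive map $\partial^1$ on $\Omega_{\mathcal M/\mathcal C}$, with $\partial^1(f\,\mathrm dg)=\partial f\,\mathrm dg+f\,\mathrm d(\partial g)$.
- **(D2)** Let $\gamma_1,\dots,\gamma_b\in\mathcal C$ be linearly independent over $\mathbb Q$, with $b\ge0$. Then $\sum_l\gamma_l\,\mathrm du_l/u_l+\mathrm dv=0$ if and only if $v$ and all $u_l$ are algebraic over $\mathcal C$.
- **(D3)** If analytic functions $f_1,\dots,f_m$ on a ball are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(f_1,\dots,f_m,e^{f_1},\dots,e^{f_m})$ has transcendence degree at least $m+1$ over $\mathbb C$.

**Square roots.** We also use a standard consequence of Kummer theory.

- **(K)** If $\Delta_1,\dots,\Delta_m$ are pairwise nonproportional irreducible real polynomials, then the $2^m$ products of distinct $\sqrt{\Delta_l}$ are linearly independent over the field of real rational functions.

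## B PROOFS

### B.1 Proofs for Section 3: Jets of transformers

*Proof of Theorem 3.1.* During the whole computation, a token receives $B$ numbers and emits $O(B)$ numbers. We describe it by the map from the former to the latter, which hides its internal state.

**Step 1: reduction to $C^r$ maps.** Suppose the tokenwise maps are tame. By (O3), partition $\mathbb R^w$ into $C^r$ cells on which every $\Phi_\ell$ is $C^r$.

The argument of $\Phi_\ell$ at token $i$ is a tame function of $X$. Outside a tame null set, each $X$ therefore has a neighbourhood on which every such argument is continuous and stays in one cell. A $C^r$ map on a cell extends locally to a $C^r$ map on an open set. Use these extensions separately for each token and block. This leaves $T$ unchanged near $X$.

We may thus assume that the tokenwise maps are $C^r$ near the relevant states, at the price of letting them depend on the token.

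**Step 2: response maps.** Let
$$u_i=(x_i,m_i^{(1)},\dots,m_i^{(L)})\in\mathbb R^{d+B}$$
collect the input and all messages of token $i$. Each coordinate of a query, key or value that it emits in block $\ell$ is a $C^r$ function of $x_i$ and the messages before block $\ell$. Each of its output coordinates is a $C^r$ function of $u_i$. Call these functions $G_{i,c}$. There are at most $2pB+d$ per token.

Let $\theta'$ list their Taylor coefficients of orders $0,\dots,r-1$ at $u_i(X)$. Its length is at most
$$n(2pB+d)\binom{d+B+r-1}{r-1}\le CnB^r.$$
The coefficients of order zero include all queries and keys at $X$. Hence the softmax weights at $X$ are a fixed $\mathbb R_{\exp}$-definable function $\Pi$ of $\theta'$.

**Step 3: attention.** Perturb the emitted vectors of a head of order at least two, and let $\delta s_{iJ}$ be the resulting changes of the scores. With $v_J$ now denoting the perturbed values, the head returns
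$$\frac{\sum_J\Pi_{iJ}\,e^{\delta s_{iJ}}\,v_J}{1+\sum_J\Pi_{iJ}\,(e^{\delta s_{iJ}}-1)}.$$
Both $\delta s_{iJ}$ and $v_J$ are polynomials in the perturbation and in $\theta'$, and $\delta s_{iJ}$ vanishes at zero perturbation. Expand the denominator as a geometric series. The Taylor coefficients of order at most $r$ are then polynomials in $(\theta',\Pi)$, of degree at most some $C_0=C_0(r,p)\ge1$. For a head of order one, the increment of the output is linear with coefficients $\Lambda_{ij}$.

**Step 4: orders below $r$.** Replace each $G_{i,c}$ by its Taylor polynomial $\widetilde G_{i,c}$ of degree $r-1$, and call the resulting system $\widetilde T$. Its derivatives at $X$ agree with those of $T$ through order $r-1$.

The system has $2L+1$ stages, alternating between response maps and attention. We claim that a Taylor coefficient in $\delta X$ of order $1\le j\le r$, produced at stage $s$, is a polynomial in $(\theta',\Lambda,\Pi)$ of degree at most $C_0sj$. Indeed, each term of the chain rule is one coefficient of the current stage times earlier coefficients whose orders sum to $j$. By induction its degree is at most $C_0+C_0(s-1)j\le C_0sj$.

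This covers the derivatives of $T$ below order $r$, the Jacobians $\mathrm Du_i(X)$, and the derivatives of $\widetilde T$ of order $r$.

**Step 5: order $r$ for one entry.** Let $\rho_{i,c}$ be the homogeneous Taylor term of degree $r$ of $G_{i,c}$. Let $Y(\delta X,\zeta)$ be the first output entry of $\widetilde T$ when a number $\zeta_{i,c}$ is added to each $\widetilde G_{i,c}$. The function $Y$ is smooth near zero, and
$$T_{11}(X+\delta X)=Y(\delta X,\zeta(\delta X)),$$
where
$$\zeta_{i,c}(\delta X)=(G_{i,c}-\widetilde G_{i,c})\big(u_i(X+\delta X)\big)=\rho_{i,c}(\mathrm Du_i\,\delta X)+o(\|\delta X\|^r).$$
Put $\rho_i=\sum_c\partial_{\zeta_{i,c}}Y(0,0)\,\rho_{i,c}$. Expanding $Y$ in $\zeta$ gives
$$T_{11}(X+\delta X)=\widetilde T_{11}(X+\delta X)+\sum_i\rho_i(\mathrm Du_i\,\delta X)+o(\|\delta X\|^r).$$
Each $\rho_i$ is a single form of degree $r$ in $d+B$ variables. Appending the at most $CnB^r$ coefficients of these forms to $\theta'$ gives $\theta$. None of the polynomials above depends on anything but $n,d,r$ and the skeleton. □

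*Proof of Proposition 3.3.* (a) It suffices to prove the following claim: if scalar functions $g_\nu$ from one tame family tend to zero in measure on $\Omega$, so does each first partial derivative $\partial g_\nu$. By (O1), the claim can then be applied repeatedly to the entries of $T_\nu-f$.

Fix $\eta>0$ and a line in the direction of $\partial$. Consider the points of this line near which $g_\nu$ is $C^1$ and at which $|g_\nu|\le\eta$ and $|\partial g_\nu|\ge\sqrt\eta$. By (O2), they form at most $C$ points and intervals, with $C$ independent of $\nu$, $\eta$ and the line. On each interval $\partial g_\nu$ has constant sign, so the interval has length at most $2\sqrt\eta$. Fubini's theorem gives
$$\operatorname{vol}\{|\partial g_\nu|\ge\sqrt\eta\}\le\operatorname{vol}\{|g_\nu|>\eta\}+C'\sqrt\eta.$$
Let $\nu\to\infty$ and then $\eta\to0$.

(b) Pass to a subsequence along which the derivatives converge almost everywhere. Discard the countably many null sets from Theorem 3.1. For almost every $(X^1,\dots,X^M)$, the jets of $T_\nu$ then give points of $\Sigma_M$ converging to the jets of $f$. Continuity of $j^kf$ extends the conclusion to all tuples. □

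### B.2 Proofs for Section 4: Attention layers

*Proof of Theorem 4.1.* Write $A_i=N_i/Z_i$ for the quotient in (1). Let $\tau$ be the transcendence degree over $\mathbb R$ of the functions in $j^{r-1}A$.

**An upper bound on $\tau$.** Choose $\tau$ algebraically independent entries of $j^{r-1}A$. Their copies at $M$ independent inputs are $M\tau$ algebraically independent functions.

Regard the entries of $\Pi$ as free variables. The corresponding coordinates of $\Sigma_M$ are then polynomials in at most $M(D+Bn^{r-1})+Bn^2$ variables. If this number were less than $M\tau$, they would satisfy a nonzero polynomial relation. By Proposition 3.3, the relation would pass to the jets of $A$, which is impossible. Dividing by $M$ and letting $M\to\infty$, we obtain
$$\tau\le CnB^r+Bn^{r-1}.\tag{4}$$

**A lower bound on $\tau$.** For $S\subset[n]$ with $|S|=r$, put $E_S=\exp(\prod_{j\in S}x_j)$. These functions are algebraically independent. Indeed, distinct monomials in them are exponentials of distinct homogeneous polynomials, which have distinct growth rates on a generic ray.

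Write $S=\{i\}\cup I$ with $i\notin I$. A term of $N_i$ or $Z_i$ survives $\partial_I$ only if $J$ is an ordering of $I$. Hence
$$\partial_IN_i=a\,E_S,\qquad\partial_IZ_i=b\,E_S,$$
for polynomials $a,b$ that equal $(r-1)!$ and $0$, respectively, when $x_i=0$. Leibniz's rule for $N_i=A_iZ_i$ gives
$$(a-A_ib)\,E_S=\sum_{I'\subsetneq I}\partial_{I\setminus I'}A_i\cdot\partial_{I'}Z_i.$$
The analytic function $a-A_ib$ is not identically zero, since it equals $(r-1)!$ when $x_i=0$.

Every $E_S$ therefore lies in the field generated by $j^{r-1}A$, the coordinates $x_j$, and the functions $\partial_{I'}Z_i$ with $|I'|\le r-2$. The last two lists contain at most $rn^{r-1}$ functions in total. Thus
$$\tau\ge\binom nr-rn^{r-1}.\tag{5}$$

For large $n$, (4) and (5) force $B\ge cn^{1-1/r}$ or $B\ge cn$. Since $B\ge1$, decreasing the constant covers the remaining $n$. □

*Proof of Corollary 4.2.* Suppose the error is bounded. Consider the first row of $\lambda^{1-r}T\big((x_j,\lambda x_j)_{j\le n}\big)$. As $\lambda\to\infty$, it converges uniformly to $A^{(r)}$. The factors involving $\lambda$ can be absorbed into the embedding and the readout, so these maps belong to one tame architecture with $d=1$. This contradicts Theorem 4.1. □

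*Proof of Theorem 4.4.* Shrink the box so that the locations $\xi_i$ are distinct on it. Use Theorem 3.1 with $r=2$, so that $D\le CnB^2$. We show that $D\ge\binom n2$.

Suppose not, and choose $M$ with $MD+Bn^2<M\binom n2$. Index the values $K(\xi_i^\mu,\xi_j^\mu)$, for $i<j$ and $\mu\le M$, as $K_e$ with $e\in\mathcal E$. They occur among the first derivatives of the target, because
$$\partial_{v_j}(S_K)_i=K(\xi_i,\xi_j)\qquad(i\ne j).$$
The set $\Sigma_M$ is definable in $\mathbb R_{\exp}$ and has dimension at most $MD+Bn^2$. By Proposition 3.3 and (O4), the vector $(K_e)_{e\in\mathcal E}$ stays in an $\mathbb R_{\exp}$-definable set with empty interior.

Choose a minimal nonempty $\mathcal E'\subset\mathcal E$ such that, on some box of inputs, $(K_e)_{e\in\mathcal E'}$ stays in an $\mathbb R_{\exp}$-definable set $\mathcal Z$ with empty interior. If $\mathcal E'$ has one element, then $\mathcal Z$ is finite. In that case $K$ is constant, hence separable, on a product of balls.

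Otherwise pick $e_0\in\mathcal E'$. By (O3) and (O5), there is a closed $\mathbb R_{\exp}$-definable set $\mathcal Z'\subset\mathbb R^{\mathcal E'\setminus\{e_0\}}$ with empty interior, off which $\mathcal Z$ is locally a finite union of disjoint graphs of exponential-algebraic functions. By minimality, some input in the box is mapped outside $\mathcal Z'$. Near that input, continuity gives
$$K_{e_0}=G\big((K_e)_{e\in\mathcal E'\setminus\{e_0\}}\big)$$
with $G$ exponential-algebraic.

Freeze all variables except the two locations $\xi,\xi'$ that occur in $e_0$. Every other $K_e$ depends on at most one of them. The identity therefore reads $K(\xi,\xi')=G(\varphi(\xi),\psi(\xi'))$, contrary to the hypothesis. □

*Proof of Theorem 4.5.* Only non-separability needs proof. Both kernels have the form $K=h\cos\phi$, where $h\ne0$ and $\phi$ are real algebraic functions of $(\xi,\xi')$ and $\phi$ is nonconstant. Suppose $K=G(\varphi,\psi)$ on $U\times U'$. We may take the balls disjoint.

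Let $\mathcal M$ be the fraction field of the complex-valued analytic functions on $U\times U'$. Let $\mathcal C$ be the subfield generated by the analytic functions of $\xi$ alone and those of $\xi'$ alone. It is stable under partial derivatives and complex conjugation. Put $u=e^{\mathrm i\phi}$, and work in $\Omega_{\mathcal M/\mathcal C}$.

**Step 1: a linear relation.** Substitute $s=(\varphi,\psi)$ in (3), so that the entries of $s$ and $e^s$ lie in $\mathcal C$. Put
$$\eta_l=\frac{\mathrm d(e^{z_l})}{e^{z_l}}-\mathrm dz_l.$$
Apply $\mathrm d$ to (3) and use $\mathrm d(e^{z_l})=e^{z_l}(\mathrm dz_l+\eta_l)$. Since the Jacobian is invertible, $\mathrm dK=\mathrm dz_1$ lies in the span of the $\eta_l$. As $\mathrm dh=0$, we also have
$$\mathrm dK=\tfrac h2\,(u-u^{-1})\,\frac{\mathrm du}u,$$
and the coefficient is nonzero. Keeping only a linearly independent subfamily of the $\eta_l$, we obtain
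$$\frac{\mathrm du}u=\sum_lc_l\eta_l,\qquad c_l\in\mathcal M.\tag{6}$$

**Step 2: the coefficients are constant.** For each partial derivative $\partial$, (D1) gives $\partial^1(\mathrm dg/g)=\mathrm d(\partial g/g)$. Hence $\partial^1\eta_l=0$. Likewise $\partial^1(\mathrm du/u)=\mathrm d(\mathrm i\,\partial\phi)=0$, because $\partial\phi$ is algebraic over $\mathcal C$. Applying $\partial^1$ to (6) gives $\sum_l(\partial c_l)\eta_l=0$. Thus all $c_l$ lie in $\mathbb C$.

**Step 3: $u$ is algebraic over $\mathcal C$.** Choose a basis $\gamma_1=1/N,\gamma_2,\dots$ of the $\mathbb Q$-span of $1$ and the $c_l$, with $N$ a positive integer, such that $c_l=\sum_bn_{lb}\gamma_b$ with integers $n_{lb}$. Regroup (6) in this basis. By (D2), the element
$$g=u^N\exp\Big(-\sum_ln_{l1}z_l\Big)$$
is algebraic over $\mathcal C$. So is its conjugate $\bar g$. The $z_l$ and $\phi$ are real, so $g/\bar g=u^{2N}$. Hence $u$ is algebraic over $\mathcal C$.

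**Step 4: contradiction.** Clear denominators in an equation for $u$ over $\mathcal C$. Its coefficients are then polynomials in finitely many analytic functions $\widetilde\varphi(\xi)$ and $\widetilde\psi(\xi')$. For almost every fixed $\xi'$, the leading coefficient is not identically zero in $\xi$. For all such $\xi'$, both $\phi(\cdot,\xi')$ and $e^{\mathrm i\phi(\cdot,\xi')}$ are algebraic over the single finitely generated field $\mathbb C(\xi,\widetilde\varphi)$.

However, arbitrarily many of these phases are linearly independent over $\mathbb Q$ modulo constants. For $\phi=\xi\xi'$, choose rationally independent values of $\xi'$. For $\phi=\|\xi-\xi'\|$, choose distinct points $\xi'$ and use (K). This contradicts (D3). □

### B.3 Proofs for Section 5: Integer tokens

**Lemma B.1** (No small parametrization). *Let $m=\binom n3\ge1$. Suppose that, on some box, $(\partial_SF)_{|S|=3}$ lies in the closure of the image of a polynomial map $\gamma:\mathbb R^{D'}\to\mathbb R^m$ of degree at most $CL$. Then $D'\ge\epsilon m/\log2L$, where $\epsilon>0$ depends only on $C$.*

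*Proof.* For $S=\{i,j,l\}$, put $a=x_j-x_i$, $b=x_l-x_i$, and $\Delta_S=\|a\times b\|^2$.

First, $\Delta_S$ is irreducible over $\mathbb R$. For real $a\ne0$ it is a positive semidefinite quadratic form of rank two in $b$, so it is not a product of real linear forms in $b$. Its coefficients $a_2^2+a_3^2$ and $-2a_1a_2$ are coprime, so it has no nonconstant factor depending only on $a$. Different sets $S$ involve different variables, so (K) applies to the $\Delta_S$.

Second, only the triangle $S$ survives $\partial_S$. Hence $\partial_SF=R_S\sqrt{\Delta_S}$ for a rational function $R_S$. To see that $R_S\neq0$, take $a=(\alpha,1,0)$ and $b=(\beta,0,1)$. Then
$$\partial_S\sqrt{\Delta_S}=-(\partial_\alpha+\partial_\beta)\,\partial_\alpha\partial_\beta\sqrt{1+\alpha^2+\beta^2},$$
which equals $2^{-3/2}$ at $(\alpha,\beta)=(1,0)$.

By (K), no nonzero real multilinear polynomial vanishes on $(\partial_SF)_S$ over a box. Any such polynomial that vanished on the image of $\gamma$ would vanish on its closure. Therefore the $2^m$ products of distinct components of $\gamma$ are linearly independent. They have degree at most $CLm$, so
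$$2^m\le\binom{D'+\lfloor CLm\rfloor}{D'}\le\Big(e\Big(1+\frac{CLm}{D'}\Big)\Big)^{D'}.$$
The right side increases with $D'$. At $D'=\epsilon m/\log2L$, its logarithm is
$$\frac{\epsilon m}{\log2L}\,\log\Big(e\Big(1+\frac{CL\log2L}\epsilon\Big)\Big).$$
For small $\epsilon$, this is less than $m\log2$ for every $L\ge1$. □

**Lemma B.2** (Tame sets meet grids). *Fix a tame family of subsets of a box. If a member avoids a product of arithmetic progressions with steps at most $1/\lambda\le1$, then its volume is $O(1/\lambda)$, uniformly over the family.*

*Proof.* One coordinate at a time, replace Lebesgue measure by the counting measure of the progression multiplied by its step. By (O2), each replacement changes the measure of the set by $O(1/\lambda)$. The final measure is zero. □

*Proof of Theorem 5.1.* We may assume $n\ge4$. All boxes below are chosen so that no triangle degenerates on their closures.

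(a) Apply Proposition 3.3 with $r=3$ and $M=1$, regarding $\Lambda$ and $\Pi$ as free variables. Lemma B.1 gives
$$nB^3+n^2B\ge c\,n^3/\log2L.\tag{7}$$
If the first term dominates, we are done. Otherwise $B\ge cn/(2\log2L)$, which implies the claim when $\log2L\le\sqrt n$. When $\log2L>\sqrt n$, the claim follows from $B\ge L>e^{\sqrt n}/2$.

(b) The maps $T_\lambda(X)=\lambda^{-2}T(\lambda X)$ belong to one tame architecture. Fix a box and $\delta>0$. Since $F$ is homogeneous of degree two, the part of the box where $|(T_\lambda)_{11}-F|>\delta$ avoids $\lambda^{-1}\mathbb Z^{3\times n}$ for large $\lambda$. By Lemma B.2, $(T_\lambda)_{11}\to F$ in measure. Now apply (a).

(c) The function $T_{11}$ may be degenerate on the decision boundary, so we use nearby level sets.

Write $X=(y,X')$ with $y=X_{11}$, and put $F'(X')=F(x_2,\dots,x_n)$. Fix a box $\Omega$ of values of $X'$, and a bounded interval $I$ containing the $1$-neighbourhood of $F'(\Omega)$. For positive integers $\lambda$, put
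$$g_\lambda(y,X')=T_{11}(\lambda^2y,\lambda X').$$
By Lemma B.2, the conditions $g_\lambda>0$ and $F'>y$ agree on $I\times\Omega$ outside a set of volume $O(1/\lambda)$. For each $\lambda$, the same holds for $g_\lambda>\varepsilon$ and $F'>y$ whenever $\varepsilon>0$ is small enough.

Call $(y,X')$ *regular* if $(\lambda^2y,\lambda X')$ lies outside the null set of Theorem 3.1 and $\partial_yg_\lambda(y,X')\ne0$. For almost every $X'$, the tame null set has a finite fibre. A tame function of one variable has finitely many critical values. So, for almost every $X'$, the function $g_\lambda(\cdot,X')$ takes finitely many values at non-regular points. By Fubini's theorem, we can choose a sufficiently small $\varepsilon=\varepsilon_\lambda$ such that, for almost every $X'$, all solutions of $g_\lambda(y,X')=\varepsilon$ are regular.

Outside a set of $X'$ of volume $O(\lambda^{-1/2})$, the conditions $g_\lambda>\varepsilon$ and $F'>y$ disagree on a set of $y$ of length less than $\lambda^{-1/2}$. For these $X'$, the intermediate value theorem gives a solution of $g_\lambda=\varepsilon$ with $|y-F'(X')|\le\lambda^{-1/2}$. Let $y_\lambda(X')$ be the least such solution, and set it to zero if there is none.

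The functions $y_\lambda$ belong to one tame family, with parameters $(\lambda,\varepsilon)$, and they converge to $F'$ in measure. By the claim in the proof of Proposition 3.3(a), their third derivatives converge in measure too.

At almost every $X'$ where a solution exists, $y_\lambda$ is $C^3$ and solves $g_\lambda=\varepsilon$ on a neighbourhood. Implicit differentiation expresses its third derivatives as polynomials of bounded degree in $\lambda$, $1/\partial_yg_\lambda$ and $\mathcal J_3T$. By Theorem 3.1, they lie in the image of one polynomial map of degree $O(L)$ in $O(nB^3+n^2B)$ variables.

Along a subsequence we have convergence almost everywhere, so the third derivatives of $F'$ lie in the closure of this image. Lemma B.1, applied to $n-1$ points, again gives (7). □

### B.4 Proofs for Section 6: Optimality

*Proof of Theorem 6.1.* Put $G=\lfloor n^{1/r}\rfloor$ and $b=\lceil n/G\rceil$. Then $G\le b\le3n^{1-1/r}$. Split the tokens into $G$ groups of size at most $b$, and let $g(i)$ be the group of token $i$. Give the tokens of each group distinct slots in $[b]$. Take $t=b\max\{d,2\}$.

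Since $G^r\le n$, each tuple $(g_0,\dots,g_{r-1})\in[G]^r$ can be assigned to its own token, called a *worker*. The other tokens receive arbitrary tuples and contribute zero in block 3.

The positional vector of token $i$ stores its label $i$ and one-hot encodings of $g(i)$ and of the entries of its tuple. These coordinates are never changed. Position-dependent tokenwise maps can be merged into one map, using smooth tame cutoffs in the label.

**Exact routing.** Let $\alpha,\beta:[n]\to[G]$ be stored addresses. Use queries $(\log2)e_{\alpha(i)}$ and keys $e_{\beta(j)}$. The attention weights are
$$\Pi_{ij}=\frac{1+\mathbf 1_{\alpha(i)=\beta(j)}}{Z_i},\qquad Z_i=n+|\beta^{-1}(\alpha(i))|.$$
The number $Z_i$ depends only on the position. Multiply the output of this head by $Z_i$, and subtract $n$ times the output of a uniform head with the same values. The result is exactly
$$\sum_{j:\ \beta(j)=\alpha(i)}v_j.\tag{8}$$

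**The four blocks.** Messages are written into scratch coordinates, which each tokenwise map resets to zero.

1. Token $j$ forms a vector in $\mathbb R^{bd}$ with $x_j$ in its slot and zeros elsewhere.
2. With $r$ routing heads and one uniform head, each worker obtains from (8) the inputs of its groups $g_0,\dots,g_{r-1}$. For every token $i$ in group $g_0$, it sums the terms of $o_i$ with $j_l$ in group $g_l$ for all $l$. It stores this partial sum in the slot of $i$.
3. Apply (8) with receiver address $g(i)$ and sender address $g_0$. Each tuple $J$ is counted once, so token $i$ finds $o_i$ in its slot.
4. A uniform head supplies $\frac1n\sum_jo_j$, and the tokenwise map evaluates (2).

Every register has size $O_{d,r}(b)$, and the number of registers is bounded. Apart from the cutoffs, the tokenwise maps use only linear operations, $\Psi$ and the $K_{iJ}$. This proves the first assertion.

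Under the smoothness hypothesis, each $\Phi_\ell-\mathrm{id}$ is smooth near the compact set of states that occur. Shallow networks with a smooth nonpolynomial activation are dense in $C^k$ on compact sets (Pinkus, 1999, Theorem 4.1). Approximate each $\Phi_\ell-\mathrm{id}$ by such a network, with output exactly zero in the positional coordinates. The attention weights are unchanged, and the chain rule gives convergence in $C^k$. □

*Proof of Corollary 6.2.* For $A^{(r)}$ and $\widetilde A^{(r)}$, let $o_i$ be the pair of numerator and denominator, and let $\Psi$ divide them. For $S_K$, take $r=2$. For the three area problems, take $r=3$ and keep the terms with $i<j<l$. In the decision problem, omit token $1$ from these terms and let $\Psi$ subtract the first input coordinate. The heads in Theorem 6.1 are input-independent, so they have order one and are admissible in every case. □
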